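# Prediction from Studies of Unequal Size with Graphical Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Identification theory says which observations and experiments determine the effect of a manipulation when every sample is infinite. We determine how large each study must be. The causal structure is known and may include hidden causes. Variables are finite-valued, treatments and outcomes are binary, and conditional probabilities lie within a fixed factor of a known reference distribution, taken uniform on an even number of values for the lower bounds. Three graphical deletion rules then characterize the vectors of sample sizes that permit accurate prediction when a small fraction of each study is corrupted without foresight of later, smaller studies. The characterization is exact up to factors independent of the numbers of values of the variables. For uncorrupted data it is exact up to a square. One rule lets a large study reduce the size required of a small one. Because of that rule, recognizing an adequate design is PSPACE-complete, although it takes polynomial time when the studies have equal size.

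---

An investigator who wants to predict the result of a policy usually has several sources of evidence. There may be a register of millions of patients, a survey of some thousands, and a trial of a few hundred. The register is cheap but omits the outcome. The trial records the outcome but is too small to be stratified on the relevant covariates. Two questions arise: (i) which studies are needed, and (ii) how large must each be, given the sizes of the others?

Spirtes, Glymour, Scheines, Meek, Fienberg and Slate proposed that a theory of prediction and experimental design be derived from axioms on causal graphs. They obtained conditions under which a conditional probability survives a manipulation. Complete answers to the first question followed for observational data (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006), for collections of experiments (Lee, Correa and Bareinboim, 2019; Kivva et al., 2022), and for soft interventions and differing populations (Correa and Bareinboim, 2020). All of these results take the available distributions to be known exactly.

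Less is known about the second question. Robins and Ritov (1997) showed that, without smoothness, a measured confounder can be too rich to adjust for unless the assignment probabilities are known. For one confounder with $k$ values, Zeng et al. (2024) proved a lower bound of order $k^2/(n\log n)^2+1/n$ on the mean squared error, for $k$ up to order $n\log n$. Tan and Syrgkanis (2026) report an estimator attaining it. Choo et al. (2024) give upper bounds when an adjustment set is known, and Bhattacharyya et al. (2021) give upper bounds for the joint effect on all remaining variables. These results concern a single study.

Our aim is to answer the second question for every causal structure and every list of studies, under the conditions of Section 3. Our bounds concern a fixed accuracy. Unlike those just cited, they do not give the dependence on that accuracy.

## 2. Two Examples

In Rubin's (1977) example, a binary treatment $T$ is assigned on the basis of a covariate $Z$ with $k$ values, and both affect $Y$. Stratification needs on the order of $k$ units. If the assignment rule is known, weighting succeeds with a number of units independent of $k$. So knowledge of one mechanism changes the sample needed to learn about another.

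The next example shows that such savings can be chained. Medical history $Z$ has $K$ values and occupation $W$ has $k$ values, with $K>k$. Counseling $T$, smoking $S$ and survival $Y$ are binary. The structure is

$$Z\to T,\qquad Z,T,W\to S,\qquad S,W\to Y.$$

We want the distribution of $Y$ when $S$ is forced. There are three studies, in decreasing order of size.

1. A register records $Z,W,T$.
2. A survey records $Z,W,T,S$.
3. A trial randomizes $T$ and records everything.

By itself the trial needs order $k$ units to adjust for occupation. The survey cannot simply supply the probability of smoking given occupation, because counseling is assigned differently there. But the register can correct the survey for that difference, and the corrected survey can then correct the trial. Sizes of order $(K,k,1)$ suffice.

Under our conditions there is no other way to shrink the trial. If the register is much smaller than $K$, or the survey much smaller than $k$, then the trial needs order $k$ units, whatever estimator is used.

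## 3. Graphical Causal Models and Designs

Let $V$ be the set of measured variables. Each $v\in V$ has $k_v\ge2$ values and a known positive reference distribution $\mu_v$. Let $H$ be the set of hidden variables. These are mutually independent, have no causes, and have arbitrary finite ranges.

We are given a finite list of *mechanisms*. A mechanism $m$ has an *output* in $V$ and a set of *inputs* among the other variables. Its *family* consists of its output and inputs. A *system* is a set of mechanisms with distinct outputs whose arrows, drawn from inputs to outputs, form an acyclic graph. A member of a system is *terminal* if its output is not an input of any member.

A *model* $f$ specifies the distributions of the hidden variables and, for each mechanism $m$, a conditional density $f_m$ of its output $v$ given its inputs, relative to $\mu_v$. We write $f_C=\prod_{m\in C}f_m$.

**Markov and Manipulation Condition:** A population governed by the system $C$ has density $f_C$ relative to the product of the $\mu_v$ and the hidden distributions.

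Thus a measured variable that is not an output of $C$ is randomized according to $\mu_v$. An ordinary causal graph has one mechanism per variable, and an experiment omits some of them. A study that stops before the last variables are generated is represented in the same way. We also allow several mechanisms with the same output. This covers assignment on a covariate, populations that differ in some mechanisms, and treatments that alter a mechanism without detaching its old causes.

**Boundedness Condition:** For a known $\Gamma>1$, every $f_m$ takes values in $[1/\Gamma,\Gamma]$.

The *target* is a system $A$ together with disjoint sets $X$ and $Y\neq\emptyset$ of binary variables with uniform reference distributions. No member of $X$ is an output of $A$, and every member of $Y$ is one. We wish to predict the distribution $\theta(f)$ of $Y$ under $A$ when $X$ is forced to equal $x$. After discarding irrelevant mechanisms, we may assume that every terminal member of $A$ has its output in $Y$.

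A *design* is a list of systems $C_1,\dots,C_J$. Study $j$ consists of $n_j$ independent records of $V$ drawn under $C_j$, and the studies are independent. We allow $n_j=\infty$, meaning that the distribution of a record is given exactly.

**Recording Condition:** After a finite study $j$ is drawn, at most $\eta n_j$ of its records may be replaced. The replacements may depend in any way on the model and on studies $1,\dots,j$, but not on later studies.

The larger studies will be listed first. Let $R_\eta(n)$ be the minimax expected total variation error for estimating $\theta(f)$, over all models and replacements satisfying these conditions. Then $R_0(n)$ is the ordinary minimax risk.

Below, a *constant* may depend on $\Gamma$, $J$ and the causal structure, that is, the lists of variables and mechanisms. It does not depend on the $k_v$, the $\mu_v$ or the hidden ranges.

## 4. Overlap Graphs and Adequate Designs

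Fix thresholds $\infty\ge t_1\ge\dots\ge t_J\ge2$. Call a set $B$ of variables *$j$-small* if $B\subseteq V$ and $\prod_{v\in B}k_v\le t_j$.

The *overlap* of two mechanisms is the intersection of their families. The *overlap graph* $G_j$ joins two mechanisms when their overlap is not $j$-small. Hence $G_1\subseteq\dots\subseteq G_J$. A subset $P$ of a system $C$ is *$j$-separated in $C$* if no edge of $G_j$ joins $P$ to $C\setminus P$.

The family $\mathcal R_j$ of systems *learned from study $j$* is defined by induction on $j$. It consists of $C_j$ and every system obtainable from it by repeated deletions of the following kinds.

- **(a)** Delete a terminal mechanism.
- **(b)** Delete a $j$-separated subset.
- **(c)** For some $i<j$, delete an $i$-separated subset that belongs to $\mathcal R_i$.

The design is *adequate at $t$* if $A$ can be emptied by repeatedly deleting a subset that, for some $i$, belongs to $\mathcal R_i$ and is $i$-separated in what remains.

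Rules (a) and (b) are the operations of Tian and Pearl (2002), with overlap in the role of confounding. Rule (c) judges separation in the sparser graph of the larger study. It adds nothing when the thresholds are equal.

Consider the smoking example, naming each mechanism by its output. We have

$$C_1=\{Z,W,T\},\quad C_2=\{Z,W,T,S\},\quad C_3=\{Z,W,S,Y\},\quad A=\{W,Y\}.$$

Adequacy requires deleting $S$ from $C_3$ while keeping $Y$. Their overlap has $2k$ values, so rule (b) can do this exactly when $t_3\ge2k$. Rule (c) needs $t_2\ge2k$ and a member of $\mathcal R_2$ containing $S$ but not $T$. The overlap of $S$ and $T$ has $2K$ values, so such a member exists exactly when $t_1\ge2K$. In either case $Z$ can be deleted too. The design is therefore adequate if and only if

$$t_3\ge2k,\qquad\text{or}\qquad t_2\ge2k\ \text{ and }\ t_1\ge2K .$$

## 5. Prediction and Sample Size

### 5.1 Sufficiency

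**Theorem 1:** Assume the conditions of Section 3. For every $\varepsilon>0$ there are constants $M$ and $\eta>0$, depending also on $\varepsilon$, with the following property. If the design is adequate at $t$ and $n_j\ge Mt_j$ for all $j$, then $R_\eta(n)\le\varepsilon$.

The ratios between the sample sizes are unrestricted. Also, no study need be large enough to estimate the conditional probability tables, since only overlaps enter the criterion.

The estimator fits a model to the first study and extracts from it a bounded list of events. It requires the next fit to reproduce the frequencies of those events in the second study, and so on.

### 5.2 Necessity

**Theorem 2:** Assume the conditions of Section 3, with every $k_v$ even and every $\mu_v$ uniform. There is a constant $c\in(0,1/2]$ such that, if the design is not adequate at $t$, then:

1. $R_\eta(n)\ge c$ whenever $0<\eta\le1$ and $n_j\le c\eta t_j$ for all $j$.
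2. $R_0(n)\ge c$ whenever $n_j\le c\sqrt{t_j}$ for all $j$.

Fix $\varepsilon<c$ and the corresponding $\eta$ of Theorem 1. If $t$ is adequate, then sizes at least $Mt$ achieve error $\varepsilon$. Conversely, if sizes $n_1\ge\dots\ge n_J$ achieve error $\varepsilon$, then $n/(c\eta)$ is adequate. So the three rules describe the whole set of sufficient sample sizes up to constant factors. Both theorems are proved in the Appendix.

### 5.3 Prior Knowledge and Small Experiments

A known mechanism $m$ with measured inputs is the same thing as an infinite study of the system $\{m\}$. The theorems therefore say when known mechanisms and unlimited observational data make small experiments sufficient. Here the answer is exact even without corruption.

**Corollary:** Under the assumptions of Theorem 2, let each measured variable have either $2$ or $k$ values, where $k>2^{|V|}$. Let the first $J_0$ studies be infinite. Put $t_j=\infty$ for these and $t_j=2^{|V|}$ for the rest. If the design is adequate at $t$, then every accuracy is attainable with the remaining studies of size independent of $k$. Otherwise $R_0(n)\ge c$ unless one of them has more than $c\sqrt{k-1}$ units.

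*Proof.* The overlap graph is the same for all thresholds from $2^{|V|}$ to $k-1$. Apply Theorem 1 at the lower end and Theorem 2 at the upper end. Q.E.D.

## 6. Recognizing Adequate Designs

One might hope to reduce adequacy to a single ordinary identification problem in a suitably drawn graph. Unless P = PSPACE, no polynomial-time reduction of that kind exists.

**Theorem 3:** With the $k_v$ and $t_j$ written in binary, deciding adequacy is PSPACE-complete. This holds even with no hidden variables and at most one mechanism per variable. When the thresholds are equal, adequacy is decidable in polynomial time.

The difficulty comes from rule (c). A small study may need two different facts from a larger one, each of which needs two facts from a still larger one. The proof is in the Appendix.

## 7. Conclusion

Under the stated conditions, a sample of a given size treats mechanisms with a large overlap as confounded, and a larger sample can remove some of that confounding on behalf of a smaller one. Theorem 2 shows that, up to constant factors, no estimator can do more.

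The results have limits. The constant $M$ comes from a compactness argument and is not explicit, and the estimator is not claimed to be computationally efficient. The Boundedness Condition excludes nearly deterministic mechanisms. We have not treated selection bias. For uncorrupted data, we have not determined the sample sizes within the range between $\sqrt{t_j}$ and $t_j$.

## References

Bhattacharyya, A., Gayen, S., Kandasamy, S., Raval, V. and Vinodchandran, N. 2021. Efficient inference of interventional distributions. arXiv:2107.11712.

Choo, D., Squires, C., Bhattacharyya, A. and Sontag, D. 2024. Probably approximately correct high-dimensional causal effect estimation given a valid adjustment set. arXiv:2411.08141.

Correa, J. and Bareinboim, E. 2020. General transportability of soft interventions: completeness results. NeurIPS.

Elek, G. and Szegedy, B. 2012. A measure-theoretic approach to the theory of dense hypergraphs. Advances in Mathematics 231.

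Evans, R. 2018. Margins of discrete Bayesian networks. Annals of Statistics 46.

Frieze, A. and Kannan, R. 1999. Quick approximation to matrices and applications. Combinatorica 19.

Huang, Y. and Valtorta, M. 2006. Pearl's calculus of intervention is complete. UAI.

Kivva, Y., Mokhtarian, E., Etesami, J. and Kiyavash, N. 2022. Revisiting the general identifiability problem. UAI.

Lee, S., Correa, J. and Bareinboim, E. 2019. General identifiability with arbitrary surrogate experiments. UAI.

Robins, J. and Ritov, Y. 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Statistics in Medicine 16.

Rubin, D. 1977. Assignment to treatment group on the basis of a covariate. Journal of Educational Statistics 2.

Shpitser, I. and Pearl, J. 2006. Identification of joint interventional distributions in recursive semi-Markovian causal models. AAAI.

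Spirtes, P., Glymour, C., Scheines, R., Meek, C., Fienberg, S. and Slate, E. Prediction and experimental design with graphical causal models. Carnegie Mellon University.

Stockmeyer, L. and Meyer, A. 1973. Word problems requiring exponential time. STOC.

Tan, J. and Syrgkanis, V. 2026. CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Tao, T. 2007. A correspondence principle between (hyper)graph theory and probability theory, and the (hyper)graph removal lemma. Journal d'Analyse Mathématique 103.

Tian, J. and Pearl, J. 2002. A general identification condition for causal effects. AAAI.

Yatracos, Y. 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics 13.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. 2024. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

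## Appendix

### A.1 A limit space

Put $N=V\cup H$. Consider finite product probability spaces $\Omega_r=\prod_{v\in N}\Omega_{v,r}$, for $r=1,2,\dots$, and fix a nonprincipal ultrafilter. We use the standard ultraproduct construction (see Elek and Szegedy, 2012). It gives a probability space on which every uniformly bounded sequence $F=(F_r)$ of functions is a random variable. Linear combinations, products and inequalities are preserved, and $EF$ is the ultrafilter limit of $EF_r$. A choice among finitely many alternatives may be treated as independent of $r$.

Each event comes with a *base*, a set of coordinates that determines it. A *complex* is a nonempty family of subsets of $N$ that is closed under taking subsets. For a complex $\mathcal K$, let $[\mathcal K]$ be the class of all sequences of events with base in $\mathcal K$. For any class $\mathcal E$ of sequences of events, let $\mathcal E{\restriction}\mathcal K$ be its members with base in $\mathcal K$. A class and the $\sigma$-field it generates are denoted by the same symbol.

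Call $\mathcal E$ *regular* if, for every complex $\mathcal K$,

$$\mathcal E\perp\!\!\!\perp[\mathcal K]\ \big|\ \mathcal E{\restriction}\mathcal K .$$

Equivalently, conditioning an $\mathcal E$-measurable variable on $[\mathcal K]$ always gives an $\mathcal E{\restriction}\mathcal K$-measurable one. The same statement with $\mathcal E$ and $[\mathcal K]$ interchanged is also equivalent. In particular, the two conditional expectations commute.

Part (i) below is known from hypergraph limit theory (Tao, 2007; Elek and Szegedy, 2012). We include its proof.

**Lemma 1:** Let $\mathcal L$ be a complex. (i) $[\mathcal L]$ is regular. (ii) If $\mathcal S$ is regular, so is $\mathcal S\cup[\mathcal L]$.

*Proof.* (i) We show that $E(F\mid[\mathcal L])$ is $[\mathcal K\cap\mathcal L]$-measurable whenever $F$ is bounded and $[\mathcal K]$-measurable.

First let $\mathcal K=2^B$. Put $R=F-E(F\mid[\mathcal K\cap\mathcal L])$. Approximate $R$ within $\delta$ in $L^2$ by a bounded sequence $R'$ of functions of the coordinates in $B$. Let $T$ be a finite intersection of members of $[\mathcal L]$. For each $r$, fix the coordinates outside $B$ so as to maximize the absolute conditional mean of $R'_r1_{T_r}$. This turns $T$ into a finite intersection $T'$ of members of $[\mathcal K\cap\mathcal L]$. Since $E(R1_{T'})=0$,

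$$|E(R'1_T)|\le|E(R'1_{T'})|\le\delta .$$

So $|E(R1_T)|\le2\delta$ for every $\delta$, and $E(R\mid[\mathcal L])=0$.

For general $\mathcal K$, use induction on $|\mathcal K\setminus\mathcal L|$. If this is zero there is nothing to prove. Otherwise choose a maximal $B\in\mathcal K$ with $B\notin\mathcal L$, and put $\mathcal K'=\mathcal K\setminus\{B\}$. It suffices to consider $F=F_1F_2$, with bounded factors measurable in $[2^B]$ and $[\mathcal K']$ respectively. By the first case,

$$E(F\mid[\mathcal K'\cup\mathcal L])=F_2\,E(F_1\mid[\mathcal K'\cup\mathcal L])$$

is $[\mathcal K']$-measurable. Condition on $[\mathcal L]$ and apply the induction hypothesis.

(ii) Part (i) and the weak union property of conditional independence give

$$[\mathcal K]\perp\!\!\!\perp[\mathcal L]\ \big|\ [\mathcal K\cap\mathcal L]\cup(\mathcal S{\restriction}\mathcal K).$$

Regularity of $\mathcal S$ at $\mathcal K\cup\mathcal L$ and weak union give

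$$[\mathcal K]\perp\!\!\!\perp\mathcal S\ \big|\ [\mathcal L]\cup(\mathcal S{\restriction}\mathcal K).$$

The contraction property combines these into the claim. Q.E.D.

Let $\Lambda_j$ be the complex of $j$-small sets, and suppose it does not vary with $r$.

**Lemma 2:** Let $\mathcal E\supseteq[\Lambda_j]$ be regular, let $f$ be a sequence of models, and put $Q[C]=E(f_C\mid\mathcal E)$. Then $Q[C]\ge\Gamma^{-|C|}$, and:

1. If $m$ is terminal in $C$ and has output $v$, then $Q[C\setminus m]=E(Q[C]\mid[2^{N\setminus v}])$.
2. If $P$ is $j$-separated in $C$, then $Q[C]=Q[P]\,Q[C\setminus P]$.

*Proof.* The bound is the Boundedness Condition. For (1), averaging over $v$ gives $E(f_C\mid[2^{N\setminus v}])=f_{C\setminus m}$, and the two conditional expectations commute.

For (2), let $\mathcal K$ and $\mathcal L$ be the complexes generated by the families in $P$ and in $C\setminus P$. Separation says that $\mathcal K\cap\mathcal L\subseteq\Lambda_j$. The class $\mathcal E'=\mathcal E\cup[\mathcal L]$ is regular, and $\mathcal E'{\restriction}\mathcal K\subseteq\mathcal E$. Hence $E(f_P\mid\mathcal E')=Q[P]$. Multiply by the $\mathcal E'$-measurable variable $f_{C\setminus P}$ and condition on $\mathcal E$. Q.E.D.

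### A.2 Proof of Theorem 1

**The estimator.** We combine minimum distance fitting (Yatracos, 1985) with greedy approximation (Frieze and Kannan, 1999). Fix an integer $r$. Stage $j$ produces a model $f^j$ and lists of events

$$\emptyset=\mathcal S_j^0\subseteq\dots\subseteq\mathcal S_j^r .$$

All the lists $\mathcal S_0^a$ are empty.

A *stage-$j$ test of order $a$* is an intersection of at most $a$ events, each of which has a $j$-small base or belongs to $\mathcal S_{j-1}^a$. It is *supported in $\mathcal K$* if all these events have bases in $\mathcal K$.

The stage-$j$ discrepancy of a model is the largest absolute difference, over $i\le j$ and stage-$i$ tests $T$ of order $r$, between its probability for $T$ under $C_i$ and the reported frequency of $T$ in study $i$. Choose $f^j$ from a fixed countable dense set of models so as to minimize this discrepancy to within $1/r$.

Given a function $F$ and a complex $\mathcal K$, define the *greedy sequence* as follows. Put $F_0=F$. At step $a$, choose a stage-$j$ test $T_a$ of order $a$, supported in $\mathcal K$, that maximizes $|E(F_{a-1}1_{T_a})|$, breaking ties by a fixed rule. Put

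$$c_a=E(F_{a-1}1_{T_a}),\qquad F_a=F_{a-1}-c_a1_{T_a}.$$

Expectations here use the $\mu_v$ and the hidden distributions of $f^j$. Expanding the square gives

$$\|F_a\|_2^2\le\|F_{a-1}\|_2^2-c_a^2. \tag{1}$$

The list $\mathcal S_j^a$ consists of $\mathcal S_j^{a-1}$, $\mathcal S_{j-1}^a$, and the events making up $T_1,\dots,T_a$ in the greedy sequence of every pair $(F,\mathcal K)$ of the following kind. The complex $\mathcal K$ is arbitrary, and $F$ is either $f^j_P$ for a system $P$, or the indicator of an intersection of members of $\mathcal S_j^{a-1}$. The length of this list is bounded by a constant depending on $a$.

The estimate is $\theta(f^J)$.

**Sampling error.** The logarithm of the number of stage-$j$ tests of order $r$ is at most $t_j$ times a constant depending on $r$. These tests are determined by the reported studies before $j$. By the Recording Condition they are independent of the uncorrupted study $j$.

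By Hoeffding's inequality and a union bound, there is $M(r)$ such that, if $n_j\ge M(r)t_j$ for all $j$, then with probability at least $1-1/r$ every test has uncorrupted frequency within $1/r$ of its probability. Call this the good event, and take $\eta=1/r$. On the good event the true model $f$ has discrepancy at most $2/r$. So for $i\le j$ and all stage-$i$ tests $T$,

$$|E(f^j_{C_i}1_T)-E(f_{C_i}1_T)|\le5/r. \tag{2}$$

It suffices to show that the error on the good event tends to zero as $r\to\infty$, uniformly over adequate instances.

**Passing to the limit.** Suppose it does not. Choose instances and outcomes in the good event, with $r\to\infty$, whose errors are bounded away from zero. Pass to a subsequence on which the design, the target and the $\Lambda_j$ are fixed. Put $f,f^1,\dots,f^J$ on one product space by giving each hidden variable an independent component for each model.

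In the limit space, let $\mathcal S_j$ be the class of sequences lying in $\mathcal S_j^a$ for some fixed $a$. Put $\mathcal E_j=[\Lambda_j]\cup\mathcal S_{j-1}$. By construction,

$$\mathcal S_1\subseteq\dots\subseteq\mathcal S_J\subseteq\mathcal E_J\subseteq\dots\subseteq\mathcal E_1 .$$

Let $F$ be some $f^j_P$, or the indicator of a finite intersection from $\mathcal S_j$. We claim that

$$E(F\mid\mathcal E_j{\restriction}\mathcal K)\ \text{ is }\ \mathcal S_j{\restriction}\mathcal K\text{-measurable}. \tag{3}$$

By (1), the limiting $F_a$ are bounded in $L^2$ and the limiting $c_a$ tend to zero. For any finite intersection $T$ from $\mathcal E_j{\restriction}\mathcal K$ and all large $a$, we have $|E(F_a1_T)|\le|c_{a+1}|$. Each $F-F_a$ is $\mathcal S_j{\restriction}\mathcal K$-measurable, hence $\mathcal E_j{\restriction}\mathcal K$-measurable. Therefore $F-F_a$ converges weakly to $E(F\mid\mathcal E_j{\restriction}\mathcal K)$. Closed subspaces are weakly closed, so (3) follows.

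Every $\mathcal E_j$ is regular. For $j=1$ this is Lemma 1(i). Suppose $\mathcal E_j$ is regular, and let $F$ be the indicator of a finite intersection from $\mathcal S_j$. Then $E(F\mid[\mathcal K])=E(F\mid\mathcal E_j{\restriction}\mathcal K)$, so (3) shows that $\mathcal S_j$ is regular. Lemma 1(ii) then applies to $\mathcal E_{j+1}$.

**The deletion rules.** Write $Q_j^g[C]=E(g_C\mid\mathcal E_j)$. We prove the following by induction on $j$.

> For $C\in\mathcal R_j$, the variable $Q_j^g[C]$ is the same for all $g\in\{f,f^j,\dots,f^J\}$.

Once this holds, (3) with $\mathcal K=2^N$ shows that the common value is $\mathcal E_J$-measurable.

For $C=C_j$ the statement follows from (2). Rule (a) preserves it by Lemma 2(1).

For rule (b), let $P$ be $j$-separated in $C$. List $C$ in a causal order $m_1,m_2,\dots$, and let $C^l$ consist of the first $l$ members. The statement holds for every $C^l$ by rule (a). Applying Lemma 2(2) to each $C^l$ gives the telescoping product

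$$Q_j^g[C\setminus P]=\prod_{l:\,m_l\notin P}\frac{Q_j^g[C^l]}{Q_j^g[C^{l-1}]}.$$

For rule (c), let $P\in\mathcal R_i$ be $i$-separated in $C$. Lemma 2(2) gives $Q_i^g[C]=Q_i^g[P]\,Q_i^g[C\setminus P]$. The first factor is common to the models in question and is $\mathcal E_J$-measurable. Conditioning on $\mathcal E_j$ yields

$$Q_j^g[C]=Q_i^f[P]\;Q_j^g[C\setminus P]. \tag{4}$$

Dividing by the first factor completes the induction.

The derivation of (4) now applies to any system $C$, with $j=J$, any $i\le J$, and $g\in\{f,f^J\}$. Using it along the deletions that empty $A$ gives $Q_J^f[A]=Q_J^{f^J}[A]$. Finally,

$$\theta(g)(y)=2^{|X|}E\big(1_{\{X=x,\,Y=y\}}\,g_A\big).$$

The indicator is $\mathcal E_J$-measurable because $t_J\ge2$. So $\theta(f)$ and $\theta(f^J)$ have the same limit, a contradiction. Q.E.D.

### A.3 Concealing a perturbation from every study

We use products of random signs along spanning trees, a device related to the constructions of Shpitser and Pearl (2006) and Evans (2018). The additional difficulty is that signs hidden from a small study may be visible to a large one.

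In this section every measured variable is a sign, and $s_m$ denotes the output of $m$. Fix functions $b_m$, each equal to $1$ plus $s_m$ times a function of the measured inputs of $m$. Each mechanism also has a *side input* $w_m$ from a given finite set. Let $G_0$ be the graph with no edges.

A *keyed model of depth $j$* places on each edge of $G_j$ a *key*, which is a finite string of independent fair signs. It sets $f_m=b_m+a_m$, where $a_m$ is $s_m$ times a function of the measured inputs of $m$, of $w_m$, and of the keys on edges at $m$.

For $i\le j$, let $q_i[C]$ and $\tau_i[C]$ be the averages of $f_C$ and $a_C=\prod_{m\in C}a_m$ over the keys on $G_i$. They are functions of the remaining arguments, and

$$q_i[C]=\sum_{T\subseteq C}b_{C\setminus T}\,\tau_i[T],\qquad \tau_i[C]=\sum_{T\subseteq C}(-1)^{|C\setminus T|}b_{C\setminus T}\,q_i[T]. \tag{5}$$

Both factor over the components of $C$ in $G_i$. Consequently, if $P$ is $i$-separated in $C$ and $q_i[P]=b_P$, then

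$$q_j[C]=b_P\,q_j[C\setminus P]. \tag{6}$$

For a system $T$, a *$T$-function* is $\prod_{m\in T}s_m$ times a function of the measured and side inputs of members of $T$. A function of these inputs and the outputs of $T$ is a $T$-function exactly when it is odd in each terminal output.

A system is *$j$-opaque* if, for every $i\le j$, it has no nonempty $i$-separated subset belonging to $\mathcal R_i$. It is *$j$-free* if it is also nonempty and connected in $G_j$.

**Lemma 3:** Fix $0\le j\le J$, the sets of side inputs, and $\delta>0$. There is $\delta'>0$ with the following property. Given a $T$-function $\sigma_T$ bounded by $\delta'$ for each $j$-free $T$, there is a keyed model of depth $j$, with all $|a_m|\le\delta$, such that:

1. $\tau_j[T]=\sigma_T$ for every $j$-free $T$.
2. $q_i[C]=b_C$ identically, for every $i\le j$ and $C\in\mathcal R_i$.

*Proof.* For $j=0$ the free systems are the singletons, and we take $a_m=\sigma_{\{m\}}$.

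Assume the lemma for $j-1$. Let $\mathcal C$ be the family of nonempty $(j-1)$-opaque systems that are connected in $G_j$. Each member of $\mathcal C$ is either $j$-free or in $\mathcal R_j$, and not both. Its components in $G_{j-1}$, which we call its *pieces*, are $(j-1)$-free.

*Step 1: a family of models.* Suppose a small $T$-function $\rho_T$ is given for each $T\in\mathcal C$. Expanding in indicators of input values, write

$$\rho_T=\sum_\ell c_\ell\prod_{P\text{ a piece of }T}\psi_{\ell,P},$$

where $\psi_{\ell,P}$ is a $P$-function bounded by $1$. Use distinct indices $\ell$ for distinct $T$, and write $T_\ell=T$.

For each $\ell$, choose edges of $G_j$ that join the pieces of $T_\ell$ into a tree. None of them is in $G_{j-1}$. Put a fresh sign $u_{\ell,e}$ on each chosen edge $e$, and append it to the side inputs of both endpoints. Choose numbers $\alpha_{\ell,P}$ of equal absolute value whose product over the pieces is $c_\ell$. For each $(j-1)$-free $P$, put

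$$\sigma'_P=\sum_{\ell:\ P\text{ a piece of }T_\ell}\alpha_{\ell,P}\,\psi_{\ell,P}\prod_{e\text{ in tree }\ell,\ e\text{ meets }P}u_{\ell,e}.$$

These functions tend to zero with the $\rho_T$. Apply the induction hypothesis to them, and then regard the new signs as keys. We obtain a model of depth $j$ with $|a_m|\le\delta$ that satisfies conclusion 2 for $i<j$.

For $T\in\mathcal C$, the function $\tau_j[T]$ is the average of $\prod_P\sigma'_P$, taken over the pieces $P$ of $T$. Expanding the product assigns an index $\ell$ to each piece. A term survives averaging only if each sign occurs twice or not at all. Since trees are connected, every index used must then be assigned to all the pieces of $T_\ell$. Hence

$$\tau_j[T]=\sum_\pi\prod_{T'\in\pi}\rho_{T'}, \tag{7}$$

where $\pi$ ranges over the partitions of $T$ into members of $\mathcal C$ that are unions of its pieces. The one-block partition contributes $\rho_T$.

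It follows by induction on $|C|$ that $q_j[C]$ is a fixed polynomial in the $b_m$ and the $\rho_T$ with $T\subseteq C$. For $C\in\mathcal C$, use (7) and the second identity in (5). Any other nonempty $C$ either is disconnected in $G_j$, so that $q_j[C]$ factors, or is reduced by (6) with some $i<j$.

This polynomial equals $b_C$ when all the $\rho_T$ vanish. For $T\in\mathcal C$ it has the form $\rho_T+\Phi_T$, where $\Phi_T$ involves only the $\rho_{T'}$ with $T'\subsetneq T$.

*Step 2: choosing the $\rho_T$.* Proceed in order of increasing size, maintaining $q_j[C]=b_C$ for all $C\in\mathcal R_j$ of the sizes already treated.

If $T$ is $j$-free, solve (7) for $\rho_T$ so that $\tau_j[T]=\sigma_T$. The solution is a $T$-function, since every other term of (7) is one.

If $T\in\mathcal C\cap\mathcal R_j$, put $\rho_T=b_T-\Phi_T$. We must check that this is a $T$-function. In the model obtained by setting all unchosen $\rho$'s to zero, $\Phi_T=q_j[T]$. For terminal $m$, its average over $s_m$ is $q_j[T\setminus m]$. By rule (a) this equals $b_{T\setminus m}$, which is also the average of $b_T$. So $\rho_T$ is odd in $s_m$, as required.

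Every other nonempty member of $\mathcal R_j$ factors or is reduced by (6). By rules (b) and (c), the smaller systems that result are again in $\mathcal R_j$. Thus conclusion 2 holds for $i=j$.

At each of the finitely many steps, $\rho_T\to0$ as $\delta'\to0$. So Step 1 applies throughout when $\delta'$ is small. Q.E.D.

### A.4 Proof of Theorem 2

**Changing the target.** Perform the deletions in the definition of adequacy for as long as possible. A nonempty $J$-opaque system $A^\circ\subseteq A$ remains. Let $D$ be one of its components in $G_J$. Then $D$ is $J$-free.

For each member of $A$ whose output is not in $Y$, choose as its *successor* a member of $A$ having that output as an input. For $m\in A$, let $\chi_m$ be $s_m$ times the outputs of all mechanisms whose successor is $m$. Then $\prod_{m\in A}\chi_m=s_Y$, the product of the signs in $Y$. Under uniform signs with $X$ fixed, the $\chi_m$ are independent fair signs, because the change of variables is triangular.

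Put $\beta=(1-1/\Gamma)/2$. Let $b_m=1+\beta\chi_m$ for $m\in A$, and $b_m=1$ otherwise. Apply Lemma 3 with $j=J$, $\delta=\beta$ and trivial side inputs. Prescribe $\sigma_D=\delta'\prod_{m\in D}\chi_m$, and $\sigma_T=0$ for all other free $T$. Both $b$ and the resulting $f$ satisfy the Boundedness Condition.

If $D\not\subseteq C$, then $q_J[C]=b_C$. This follows by induction on $|C|$, using (5) when $C$ is free, and factorization or (6) otherwise. Then (5) gives $q_J[D]=b_D+\sigma_D$. Factorization of $q_J[A^\circ]$ and (6) give

$$q_J[A]=b_A+b_{A\setminus D}\,\sigma_D .$$

Averaged over the keys, the target mean of $s_Y$ therefore exceeds its mean under $b$ by

$$\Delta=\delta'\,E\prod_{m\in A\setminus D}\chi_m(1+\beta\chi_m)=\delta'\beta^{|A\setminus D|}.$$

There are finitely many designs, targets and sequences of overlap graphs for the given structure. So $\Delta$ is bounded below by a positive constant.

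**Realizing the keys.** Write each value of $v$ as a sign together with a *label* in $\{1,\dots,k_v/2\}$. If the overlap of an edge contains a hidden variable, make its key an independent component of that variable. Such edges belong to every $G_i$.

Call the other edges of $G_J$ *tabled*. For each of them, draw once and for all a table assigning an independent key to each configuration of labels on its overlap. Both endpoints can read this key from their families.

Every choice of tables gives a legitimate model, since $f_m$ averages to $1$ over the output sign for each fixed output label. For the same reason, the labels in every study are independent and uniform, whatever the tables.

**Concealing the change.** If $t_i=\infty$, then $G_i$ has no tabled edges. By Lemma 3, the distribution in study $i$ is then the same as under $b$, for all tables.

List the records of the finite studies in order. Call a record *repeated* if there are an earlier record, from some study $i$, and a tabled edge of $G_i$ on whose overlap the two records have the same labels. Suppose for now that the signs of every repeated record are redrawn from $b$, under the system of its own study. This does not anticipate later studies.

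The reported data then have exactly the distribution of uncorrupted data from $b$. To see this, condition on all labels. The density of the signs is the average, over tables, of a product with one factor per record. Take the first record that is not repeated, say from study $i$. Its table entries on edges of $G_i$ appear in no later factor. Averaging over them, and over its hidden variables, replaces its factor by $q_i[C_i]=b_{C_i}$, which involves no table entries. Continue with the next unrepeated record, and so on.

Let $L$ be $2^{|V|}$ times the number of pairs of mechanisms. A tabled edge of $G_i$ has more than $t_i/2^{|V|}$ label configurations. So a given record from study $i$ makes a given later record repeated with probability at most $L/t_i$.

In part 1, each record is repeated with probability at most $LJc\eta$. Stop replacing when a study's allowance is exhausted. By Markov's inequality, some allowance is insufficient with probability at most $LJ^2c$.

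In part 2, replace nothing. Since $n_in_j\le c^2t_i$ for $i\le j$, some record is repeated with probability at most $LJ^2c^2$.

In either case, the distribution of the data averaged over tables is within total variation $LJ^2c$ of its distribution under $b$. The mean of $s_Y$ lies in $[-1,1]$ and changes by at most twice the total variation distance. So an estimator with maximal risk $R$ satisfies

$$\Delta\le4R+2LJ^2c .$$

For a sufficiently small constant $c$, this gives $R\ge c$. Q.E.D.

### A.5 Proof of Theorem 3

**Upper bounds.** Membership in $\mathcal R_j$ can be verified by guessing the deletions and checking each use of rule (c) recursively. The recursion has depth at most $J$ and stores polynomially many bits at each depth. Adequacy is verified in the same way, so it is in NPSPACE = PSPACE.

With equal thresholds, rule (c) is a case of rule (b). Adequacy then says that every component $D$ of $A$ belongs to some $\mathcal R_j$. To test this when $D\subseteq C_j$, delete from $C_j$ terminal mechanisms outside $D$, and components disjoint from $D$, for as long as possible. Terminality and separation persist in subsystems, so the order is immaterial. Thus $D\in\mathcal R_j$ exactly when the process ends at $D$.

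**Hardness.** We reduce from the truth of a quantified Boolean formula $\mathsf Q_pz_p\cdots\mathsf Q_1z_1\,\varphi$ (Stockmeyer and Meyer, 1973). Since PSPACE is closed under complement, we may take $\varphi$ in disjunctive normal form.

For each level $j=0,\dots,p$, create two *pools* $L_j^0,L_j^1$ of binary variables, each variable with its own mechanism. A pool of level $j$ contains a *hub* and one variable for each literal over $z_{j+1},\dots,z_p$. For an assignment $a$ to these Boolean variables, let $P_j^b(a)$ consist of the hub of $L_j^b$ and its literals that are true under $a$.

For $j\ge1$ and $e\in\{0,1\}$, draw arrows out of $L_{j-1}^e$ as follows.

- Each literal over $z_{j+1},\dots,z_p$ points to its copies in both pools of level $j$.
- The hub and the literal "$z_j=e$" point to both hubs of level $j$.

The parents of $P_j^b(a)$ in $L_{j-1}^e$ are then exactly $P_{j-1}^e(a,e)$, where $(a,e)$ extends $a$ by $z_j=e$.

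The studies are listed by increasing level. For each $b$, include the following systems.

- At level $0$, for each term of $\varphi$, the pool $L_0^b$ with the negations of that term's literals removed.
- At a universal level $j$, the system $L_j^b\cup L_{j-1}^0\cup L_{j-1}^1$.
- At an existential level $j$, the two systems $L_j^b\cup L_{j-1}^e$.

We arrange the overlap graphs so that every pool is a clique at all levels, hubs of levels $j-1$ and $j$ are joined exactly at levels $j$ and above, and there are no other edges. Let $d$ be the number of binary variables, and put $K=2^d$. Give the studies of level $j$ the threshold $K^{2(p-j)+1}$. For each edge that should first appear at level $j$, give its endpoints a new common input with $K^{2(p-j)+2}$ values, randomized in all systems. The binary variables multiply the size of an overlap by at most $K$, so the graphs are as required.

The target $A$ is the hub of $L_p^0$ alone, with its output as $Y$ and the other binary variables as $X$.

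We claim that $P_j^b(a)$ is learned from a study of level at most $j$ if and only if $\mathsf Q_jz_j\cdots\mathsf Q_1z_1\varphi$ is true under $a$. Among those studies, only the ones of level $j$ meet $L_j^b$.

There are no arrows within a pool. So a level-$0$ study learns exactly the subsets of its system, which proves the claim for $j=0$.

For $j\ge1$, consider a level-$j$ study containing $L_j^b$. It suffices to show that it learns $P=P_j^b(a)$ exactly when $P'=P_{j-1}^e(a,e)$ is learned at level $j-1$ for each pool $L_{j-1}^e$ in the study.

If these sets are learned, rule (a) reduces the study to their union with $P$, and rule (c) removes them.

Conversely, in a derivation of $P$, consider the first deletion that removes a member of $P'$. It is not of kind (a), because each member of $P'$ has a child in $P$. So it removes a separated set. Since $L_{j-1}^e$ is a clique, that set contains all of $P'$, including the hub. This hub is joined to the hub of $P$ at level $j$. The deletion must therefore use rule (c) with a study of lower level.

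That study meets $L_{j-1}^e$, so it has level $j-1$, and it shares with the present study only members of that pool. The deleted set is thus contained in the pool. By rule (a), its subset $P'$ is learned at level $j-1$.

The claim follows by induction. At $j=p$ it says that the design is adequate exactly when the formula is true. Q.E.D.
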